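# ONLINE SERVING WITH COSTLY ADAPTATION: TIGHT REGRET AND THE PRICE OF RULING OUT FINE-TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A serving system can answer a request with a large model, answer it with a small model, or pay to fine-tune the small model. For $K$ clusters with linear-then-flat learning curves, Anonymous (2026) states a regret bound of $\widetilde O(\sqrt{KT})+O(B^\star)+O(K\omega)$, where $B^\star$ counts the oracle's updates and $\omega$ is a detection window. We show that no algorithm attains this bound, because it omits the cost of discovering that fine-tuning will not pay. We identify that cost and give an algorithm for all curves with diminishing returns. Its regret is $O(\sqrt{KT}+B^\star)$ plus an explicit term for each cluster on which the oracle gains nothing. There is no logarithmic factor and no window, and the noise need only have bounded variance. An instance-wise lower bound shows that the new term is necessary. We also prove that, for arbitrary monotone curves with $B^\star\le B$, the minimax regret is $\Theta(\sqrt{KT}+\min\{KB,\sqrt{BT}\})$.

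## 1 INTRODUCTION

Fine-tuning a local language model on the answers of a cloud model is an investment. The cost is paid at once, while the return depends on an unknown learning curve and on future traffic. Anonymous (2026) formalizes this as an online problem over $K$ request clusters and $T$ rounds. The main theorem of that paper, its Theorem 3, states that
$$\mathrm{Reg}(T)\le \widetilde O(\sqrt{KT})+O(B^\star)+O(K\omega). \tag{1}$$
The analysis assumes that every curve is exactly linear and then exactly flat, and that the window $\omega$ is long enough to resolve every slope.

The difficulty is that $B^\star$ counts only investments that succeed. A curve may fall for a long time and level off before the small model becomes competitive. The oracle spends nothing on such a cluster, but a learner must follow the curve to find out. This makes (1) unattainable in general, so any strengthening must also correct it.

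Call a cluster *active* if the oracle does better there than by always using the large model, and *idle* otherwise. We prove a bound stronger than (1) on active clusters and determine the price of idle ones. Specifically:

- **Main theorem.** For all curves with diminishing returns, one algorithm has regret $O(\sqrt{KT}+B^\star+\sum_{k\text{ idle}}S_k)$, where $S_k$ is an explicit *screening cost*. It needs no window, slope bound or horizon (Theorem 4).
- **Optimality.** Every algorithm with this guarantee on active clusters pays the screening cost on each cluster that would stay idle at half the fine-tuning price. The two bounds agree up to constant factors in the value and the argument of $S_k$, and an additive $O(\sqrt{T_k})$ for a cluster with $T_k$ requests (Theorem 3).
- **Minimax rate.** We refute (1) and determine the minimax regret under $B^\star\le B$. This sharpens the earlier lower bound $\Omega(\sqrt{KT}+B)$ (Theorems 1 and 2).
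- **Side information.** Given a valid window, we obtain a corrected form of (1) (Corollary 1). Given the cluster sizes, we replace $B^\star$ by $\widetilde O(K^{1/3}T^{2/3})$, which is informative even when $B^\star$ is linear in $T$ (Theorem 5).

### 1.1 Related Work

**Bandits with evolving rewards.** Heidari et al. (2016) introduced arms with increasing concave rewards, and Metelli et al. (2022) studied the noisy case. Fiandri et al. (2024) prove lower bounds from curves with a long common prefix, including a $T^{2/3}$ term due to noise. Amichay & Mansour (2025) obtain the rate $\widetilde\Theta(K^{3/5}T^{4/5})$ for linear growth. Blum & Ravichandran (2025) and Li (2026) study competitive ratios. In these models each observation of an arm also advances it. Here the small model can be evaluated without being trained, and our algorithm depends on this.

**Bandits and stopping rules for model deployment.** The closest work is Anonymous (2026), whose model and benchmark we adopt. Its two-window detector follows Xia et al. (2024). Digalakis et al. (2025) study a single irreversible decision to adopt or discard a challenger model as it moves along a learning curve.

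**Techniques we build on.** Theorem 1 rescales the two-instance construction of Anonymous (2026), which also appears in Fiandri et al. (2024). Theorem 2 hides one good curve among decoys, as Blum & Ravichandran (2025) do. Theorem 3 is a change-of-measure argument in the style of Lai & Robbins (1985). The algorithm combines the break-even principle of ski rental (Karlin et al., 1988), geometric training schedules (Provost et al., 1999), and sequential testing (Wald, 1945). One stopping rule in Theorem 5 comes from bandits with monotone arm sequences (Chen, 2021).

## 2 PROBLEM SETUP

A sequence of clusters $k_1,\dots,k_T\in[K]$ is fixed in advance and revealed one request at a time. Cluster $k$ occurs $T_k$ times. After seeing $k_t$, the learner picks $a_t\in\{L,m,F\}$. Action $L$ uses the large model and action $m$ uses the small one. Action $F$ uses the large model and makes one update to the small model on cluster $k_t$. The *state* of a cluster is its number of updates so far.

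### 2.1 Feedback and Loss Model

On cluster $k$ in state $n$, the three actions have mean losses $\ell_k$, $M_k(n)$ and $\ell_k+c$. Here $\ell_k,M_k(n)\in[0,1]$ are unknown, $M_k$ is non-increasing, and $c\in(0,1]$ is a known constant. The learner observes the loss of its action with additive noise. After $F$ it also observes a noisy validation value of $M_k(n+1)$.

Conditionally on everything observed before it, each noise variable has mean zero and variance at most one. Corollary 1 and Theorem 5 also assume that it is conditionally 1-sub-Gaussian. The lower bounds use independent $\mathcal N(0,1)$ noise.

Define the marginal improvement, the advantage and the deficit of the small model by
$$v_k(n)=M_k(n)-M_k(n+1),\qquad g_k(n)=\ell_k-M_k(n),\qquad \gamma_k(n)=[-g_k(n)]_+ .$$
Except in Theorem 2, we assume *diminishing returns*: $v_k$ is non-increasing. This covers linear-then-flat, exponential and power-law curves, and it implies
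$$(n+1)v_k(n)\le 1. \tag{2}$$

The detection lemma behind (1) requires, up to a constant factor,
$$v_k(n)\ge \omega^{-3/2}\sqrt{\log T}\quad\text{whenever }v_k(n)>0. \tag{3}$$
Among our upper bounds, only Corollary 1 assumes (3).

### 2.2 Benchmark and Regret

The oracle trains first and then commits to the better model. With $N$ updates on cluster $k$, its saving over always playing $L$ is
$$V_k(N)=(T_k-N)[g_k(N)]_+-cN,\qquad 0\le N\le T_k .$$
Let $V_k^\star$ be the maximum, $N_k^\star$ the smallest maximizer, and $B^\star=\sum_kN_k^\star$. The cluster is active if $V_k^\star>0$ and idle if $V_k^\star=0$.

Let $n_k(t)$ be the learner's state before round $t$, and $\bar n_k$ its final state. The learner's saving is
$$G_k=\sum_{t:\,k_t=k,\ a_t=m}g_k(n_k(t))-c\bar n_k\ \le\ V_k(\bar n_k)\ \le\ V_k^\star .$$
Set $\mathrm{Reg}_k=V_k^\star-\mathbb E G_k$ and $\mathrm{Reg}(T)=\sum_k\mathrm{Reg}_k$. This is the regret in (1).

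For $x>0$, the **screening cost** is
$$S_k(x)=\min\Big\{\,n+\big(\gamma_k(n)\,x^2\big)^{1/3}\ :\ n\in\mathbb Z_{\ge0},\ v_k(n)\le 1/x\Big\}. \tag{4}$$
The first term pays for reaching a state where the slope is at most $1/x$. The second pays for verifying this through noise, when each evaluation of the small model costs $\gamma_k(n)$. The feasible set is nonempty by (2), and $S_k$ is non-decreasing in $x$.

## 3 LOWER BOUND

We first show that $B^\star$ does not control the regret. We then measure what is missing, in the worst case and on individual instances. Proofs are in Appendix A.

### 3.1 Impossibility of Adapting to $B^\star$ Alone

**Theorem 1.** *Let $K=1$, let $q\ge1$ be an integer, and let $T\ge24q$. There are linear-then-flat instances $\mathcal I_0,\mathcal I_1$, both of slope $1/(4q)$, with $B^\star(\mathcal I_0)=0$ and $B^\star(\mathcal I_1)\le4q$, such that every algorithm has*
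$$\mathrm{Reg}_{\mathcal I_0}(T)\ge cq/2\qquad\text{or}\qquad \mathrm{Reg}_{\mathcal I_1}(T)\ge T/8 .$$

Take $q=\lfloor T^{3/4}\rfloor$. Then (3) holds for some $\omega=\widetilde O(\sqrt T)$. Bound (1) would give $\widetilde O(\sqrt T)$ on $\mathcal I_0$ and $O(T^{3/4})$ on $\mathcal I_1$, which the theorem excludes.

### 3.2 Budgeted Minimax Regret

Let $\mathcal C_{\le B}$ contain all instances with non-increasing curves and $B^\star\le B$. Diminishing returns is not required.

**Theorem 2.** *For fixed $c$ and integers $1\le K\le T$ and $0\le B\le T$,*
$$\inf_{\mathcal A}\ \sup_{\mathcal I\in\mathcal C_{\le B}}\mathrm{Reg}(T)=\Theta\Big(\sqrt{KT}+\min\{KB,\sqrt{BT}\}\Big).$$
*The lower bound holds already for linear-then-flat curves.*

For example, when $K=T^{1/4}$ and $B=T^{1/2}$, the rate is $T^{3/4}$, whereas $\sqrt{KT}+B$ has order $T^{5/8}$.

### 3.3 Instance-wise Lower Bound

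For $A\ge1$, call an algorithm *$A$-adaptive* if, on every instance with diminishing returns, every active cluster satisfies
$$\mathrm{Reg}_k\le A(\sqrt{T_k}+N_k^\star).$$
Call a cluster *strictly idle* if it would still be idle at price $c/2$. This includes every cluster on which the small model never beats the large one.

**Theorem 3.** *Consider an $A$-adaptive algorithm, which may know the arrival sequence and all $\ell_k$. On every instance with diminishing returns, every strictly idle cluster with $\ell_k>0$ and $T_k\ge256A^2/\ell_k^4$ satisfies*
$$\mathrm{Reg}_k\ \ge\ \frac{c}{24}\,S_k\!\left(\frac{\ell_kT_k}{16A}\right).$$

When future traffic is unknown, the term $N_k^\star$ is also necessary.

**Proposition 1.** *Let $K\ge2$, let $q\ge256A^2$ be an integer, and let $T\ge8q$. For every $A$-adaptive algorithm that is not told the arrivals, some instance has an active cluster with $T_k=8q$, $N_k^\star=q$ and $\mathrm{Reg}_k\ge N_k^\star/32$.*

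## 4 ALGORITHM

Each cluster runs its own copy of Algorithm 1, which advances only on that cluster's requests. The copy works in epochs of doubling scale $H$. In each epoch it selects a serving model. It then trains until the measured slope drops to order $1/H$.

**Algorithm 1** Break-even Fine-Tuning with Sequential Serving

**Input:** $\lambda\ge4$ (default $\lambda=4$).

**For** $H=1,2,4,\dots$, set $x=H/\lambda$ and run the following steps.

1. **Compare.** Play pairs $(m,L)$. Let $D_j$ be the total observed loss of $m$ minus that of $L$ over the first $j$ pairs. Stop at the first $j$, denoted $J$, with
$$D_j\ge\sqrt H+x/\sqrt j,\qquad\text{or}\qquad D_j\le-\sqrt H,\qquad\text{or}\qquad j=H .$$
 If the first condition holds, set $(a,s)=(L,J)$. Otherwise set $(a,s)=(m,H)$.
2. **Serve.** Play $a$ for $H$ rounds.
3. **Adapt.** Set $h_0=\lceil x/\sqrt s\rceil$. For batches $i=0,1,\dots$, with $h_i=2^ih_0$ and $s_i=\lceil s/2^i\rceil$:
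 - Play $m$ for $s_i$ rounds, then $F$ for $h_i$ rounds, then $m$ for $s_i$ rounds.
 - Let $Z_i^-$ and $Z_i^+$ be the average observed losses in the first and second runs of $m$. Set $\widehat v_i=(Z_i^--Z_i^+)/h_i$.
 - End the epoch if $\widehat v_i\le4/x$ or $h_i\ge H$.

### 4.1 Sequential Serving

Step 1 also determines how many evaluations of the small model are affordable. With $s$ evaluations on each side of $h$ updates, the slope is measured to accuracy about $1/(h\sqrt s)$. Accuracy $1/x$ therefore costs about $x/\sqrt s+\gamma s$, where $\gamma$ is the current deficit. The curved upper boundary balances these two costs without knowing $\gamma$. Their common value is $(\gamma x^2)^{1/3}$, the second term in (4).

### 4.2 Break-even Adaptation

An update that improves the loss by $v$ repays a constant cost after about $1/v$ requests. Step 3 aims to make that update by request $O(\lambda/v)$, so that its whole delay costs $O(\lambda)$. A mistaken stop is tested again, more precisely, in the next epoch. The variance of the test also halves from one batch to the next. The costs of errors are therefore summable, and no logarithmic confidence factor is needed.

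### 4.3 Regret Analysis

**Theorem 4 (Main theorem).** *There is a universal constant $C$ such that, for all curves with diminishing returns, all arrival sequences and all $\lambda\ge4$, Algorithm 1 satisfies*
$$\mathrm{Reg}_k\le\begin{cases}C\big(\sqrt{T_k}+\lambda N_k^\star\big),&k\text{ active},\\[2pt] C\big(\sqrt{T_k}+S_k(T_k/\lambda)\big),&k\text{ idle}.\end{cases}$$
*Clusters with $T_k=0$ are omitted. In particular, with $\lambda=4$,*
$$\mathrm{Reg}(T)=O\Big(\sqrt{KT}+B^\star+\sum_{k\ \mathrm{idle}}S_k(T_k/4)\Big).$$

*Proof sketch.* The full proof is in Appendices B.1–B.3. Fix any $N$ with $v_k(N)\le\lambda/T_k$.

**Serving and evaluation.** Epoch $H$ costs $O(\sqrt H+(\gamma x^2)^{1/3})$ relative to the better current model. Its first batch has expected size of the same order (Lemma 1).

**Delayed updates.** The probability that update $j+1$ is still missing in epoch $H$ is $O(\lambda^2/(Hv_k(j))^2)$. The oracle's updates therefore incur a total delay cost of $O(\lambda N_k^\star)$ (Lemma 2).

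**Extra updates.** Beyond state $N$, a batch is followed by another with probability at most $2/9$. The expected number of updates is thus of order $N$ plus the sum of the first batch sizes (Lemma 3).

We take $N=N_k^\star$ on active clusters and optimize over $N$ on idle ones. □

Algorithm 1 is $C\lambda$-adaptive. Theorems 3 and 4 therefore describe the trade-off between active and strictly idle clusters for every $A\ge4C$.

As an example, fix $A$ and a power law $M(n)=M_\infty+b(n+1)^{-p}$ with $b,p>0$ and $M_\infty>\ell>0$. Feasibility in (4) requires $n$ of order at least $x^{1/(1+p)}$, and the deficit is bounded away from zero. The best regret of an $A$-adaptive algorithm on this instance is therefore $\Theta(T^{\max\{2/3,\,1/(1+p)\}})$.

A known lower bound on the positive slopes caps the cost of verification. Let $\tau_k$ be the first state with $v_k(\tau_k)=0$.

**Corollary 1 (Known window).** *Suppose that $T\ge3$, the noise is sub-Gaussian, and the learner is given $\omega\ge1$ satisfying (3). A truncated form of Algorithm 1 has*
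$$\mathrm{Reg}(T)=O\Big(\sqrt{KT}+B^\star+\sum_{k\ \mathrm{idle}}(\omega+\tau_k)\Big).$$

Compared with (1), the first term has no logarithm, and only idle clusters pay for the window. Theorem 1 shows that $\tau_k$ cannot be dropped.

The obstruction in Proposition 1 disappears when the cluster sizes are known, as they are when $K=1$.

**Theorem 5 (Known cluster sizes).** *Suppose that the noise is sub-Gaussian and the learner knows $T_1,\dots,T_K$. There is an algorithm that, for all curves with diminishing returns, has*
$$\mathrm{Reg}(T)\le O\big(K^{1/3}(T/c)^{2/3}\log^{1/3}(2T)\big)+c\sum_{k\ \mathrm{idle}}S_k(2T_k/c).$$

## 5 CONCLUSION

Where the small model is worth using, diminishing returns alone gives regret $O(\sqrt{KT}+B^\star)$. Elsewhere the learner must pay to rule fine-tuning out, and the screening cost measures that price. Our bounds do not match in their dependence on $c$ as $c\to0$. The instance-wise lower bound also leaves out clusters that are idle at price $c$ but active at price $c/2$. These two cases remain open, and we have not evaluated the algorithms empirically.

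## REFERENCES

O. Amichay and Y. Mansour. Rising rested MAB with linear drift. arXiv:2501.04403, 2025.

Anonymous. Online serving problem with costly small-model adaptation. Submission to ICLR 2027, 2026.

A. Blum and K. Ravichandran. Nearly-tight approximation guarantees for the improving multi-armed bandits problem. *ALT*, 2025.

N. Chen. Multi-armed bandit requiring monotone arm sequences. *NeurIPS*, 2021.

V. Digalakis Jr, C. Pérignon, S. Saurin, and F. Sentenac. The challenger: When do new data sources justify switching machine learning models? arXiv:2512.18390, 2025.

L. E. Dubins and L. J. Savage. A Tchebycheff-like inequality for stochastic processes. *PNAS*, 53, 1965.

M. Fiandri, A. M. Metelli, and F. Trovò. Rising rested bandits: Lower bounds and efficient algorithms. arXiv:2411.14446, 2024.

H. Heidari, M. Kearns, and A. Roth. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.

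A. Karlin, M. Manasse, L. Rudolph, and D. Sleator. Competitive snoopy caching. *Algorithmica*, 3, 1988.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

X. Li. Prior-free competitive ratios for improving bandits: Scale, curvature and horizon are free, but not jointly under noise. arXiv:2609.17595, 2026.

A. M. Metelli, F. Trovò, M. Pirola, and M. Restelli. Stochastic rising bandits. *ICML*, 2022.

F. Provost, D. Jensen, and T. Oates. Efficient progressive sampling. *KDD*, 1999.

A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16, 1945.

Y. Xia, F. Kong, T. Yu, L. Guo, R. A. Rossi, S. Kim, and S. Li. Which LLM to play? Convergence-aware online model selection with time-increasing bandits. *WWW*, 2024.

## A LOWER BOUND PROOFS

In both appendices, arguments about a single cluster drop the index $k$ and write $T$ for $T_k$. We repeatedly use that $G\le V^\star$ on every sample path.

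### A.1 Proof of Theorem 1

Let $\ell=1/2$ and
$$M^{0}(n)=1-\frac{\min\{n,q\}}{4q},\qquad M^{1}(n)=1-\frac{\min\{n,4q\}}{4q}.$$
Under $M^0$ the small model is always worse, so $N^\star=0$ and $V^\star=0$. Under $M^1$, the function $V$ decreases beyond $4q$. Hence $N^\star\le4q$ and
$$V^\star\ge(T-4q)/2-4q\ge T/4 .$$

The observations have the same law under both curves until update $q+1$ is chosen. So $p=\mathbb P(\bar n>q)$ is the same in both instances. Under $M^0$, the regret is at least $cqp$. Under $M^1$, we have $G\le0$ whenever $\bar n\le q$, so the regret is at least $(1-p)T/4$. The cases $p\ge1/2$ and $p<1/2$ give the two alternatives. □

**Remark.** The algorithm of Anonymous (2026) has linear regret on $M^1$ with $q=\lfloor T^{3/4}\rfloor$, for every window. On its confidence event, of probability at least $1-1/T$, it updates in state $1\le n\le4q$ with probability $\widetilde O(1/q+n^{-3/2})$. For $n\ge\sqrt T$ this is $\widetilde O(T^{-3/4})$. It therefore makes $\widetilde O(T^{1/4})$ expected updates from states in $[\sqrt T,4q]$, and $p=o(1)$. The gap is in Lemma 2 of that paper. That lemma charges each wait to one update, although the wait also postpones all later updates.

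### A.2 Proof of the Lower Bound in Theorem 2

The upper bound is proved in Appendix B.5.

**The term $\sqrt{KT}$.** Split the requests as evenly as possible among the $K$ clusters. Let $\ell_k=1/2$ and $M_k\equiv1/2\pm\varepsilon_k$, with independent uniform signs and $\varepsilon_k=1/(4\sqrt{T_k})$. Then $B^\star=0$.

Fix all signs except that of cluster $k$. Each of its rounds yields at most one observation whose law depends on this sign. The two laws $\mathbb P_\pm$ have KL divergence at most $2T_k\varepsilon_k^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $X$ count the plays of $m$ on cluster $k$. The regret of this cluster, averaged over its sign, is at least
$$\tfrac{\varepsilon_k}{2}\big(\mathbb E_+X+\mathbb E_-[T_k-X]\big)\ge\tfrac38\varepsilon_kT_k=\tfrac3{32}\sqrt{T_k}.$$
Summing over clusters gives $\Omega(\sqrt{KT})$.

**The term $\min\{KB,\sqrt{BT}\}$.** If $B<24$, this term is at most $5\sqrt T$ and is already covered. Otherwise let $q=\lfloor B/24\rfloor$ and $K'=\min\{K,\lfloor\sqrt{T/B}\rfloor\}$. Split the requests as evenly as possible among $K'$ clusters. Each receives at least $\lfloor\sqrt{BT}\rfloor\ge24q$ requests.

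Give every cluster $\ell_k=1/2$ and the curve $M^0$, and let $p_k=\mathbb P(\bar n_k>q)$. If $p_k\ge1/2$ for all $K'$ clusters, the regret is at least
$$K'cq/2=\Omega\big(c\min\{KB,\sqrt{BT}\}\big).$$
Otherwise pick one of them with $p_k<1/2$ and change only its curve to $M^1$. The new instance has $B^\star\le4q\le B$, and $p_k$ is unchanged. As in A.1, its regret is at least $T_k/8=\Omega(\sqrt{BT})$. □

### A.3 Proof of Theorem 3

Let $R$ be the regret on the given cluster, and set
$$x=\frac{\ell T}{16A},\qquad q=\lfloor8R/c\rfloor,\qquad E=\{\bar n\le q\}.$$
The hypothesis on $T$ gives $x\ge8/\ell^3$ and $A\sqrt T\le\ell T/16$.

Strict idleness means that $(T-n)[g(n)]_+\le cn/2$ for all $n\le T$. Thus $G\le-c\bar n/2-\sum_{t:a_t=m}\gamma(n(t))$. Since $V^\star=0$,
$$R\ge\frac c2\,\mathbb E\bar n+\mathbb E\sum_{t:a_t=m}\gamma(n(t)). \tag{5}$$
As $q+1>8R/c$, Markov's inequality gives $\mathbb P(E)\ge3/4$.

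**What adaptivity requires.** Replace this cluster's curve by any curve $M'$ with diminishing returns such that
$$M'(\lceil x\rceil)=0,\qquad 0\le M(n)-M'(n)\le\ell/4\quad\text{for all }n\le q. \tag{6}$$
Primes denote quantities in the new instance. Its optimal number of updates is at most $\lceil x\rceil\le2x$. Its optimal saving is at least $\ell T-2\lceil x\rceil\ge3\ell T/4$, so the cluster is now active.

Every action sequence in $E$ has $G'\le G+\ell T/4\le\ell T/4$. Adaptivity therefore gives
$$\mathbb P'(E)\,\frac{\ell T}{2}\le A(\sqrt T+2x)\le\frac{3\ell T}{16}.$$
So (6) implies $\mathbb P'(E)\le3/8$. We apply this to two alternatives.

**The slope at $q$ is at most $1/x$.** Suppose that $v(q)>1/x$. Let $M'=M$ up to state $q$, and let $M'(n)=[M(q)-(n-q)/x]_+$ afterwards. This curve has diminishing returns and satisfies $M'(n)\le[1-n/x]_+$, so (6) holds. The instances agree until update $q+1$ is chosen. Hence $\mathbb P'(E)=\mathbb P(E)\ge3/4$, a contradiction.

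**The deficit at $q$ is at most $8q^3/x^2$.** Suppose that $\gamma(q)x^2>8q^3$. Let $M'(n)=[M(n)-n/x]_+$. This sequence is non-increasing and convex, so it has diminishing returns. For $n\le q$,
$$0\le M(n)-M'(n)\le q/x\le x^{-1/3}/2\le\ell/4 .$$
Thus (6) holds.

Stop the history when update $q+1$ on this cluster is chosen, before its feedback arrives, or at the end if that never happens. The stopped history determines $E$. The only observations in it whose laws differ are at most $q$ validation values and the plays of $m$ in states at most $q$. Since $\gamma$ is non-increasing, (5) bounds the expected number of these plays by $R/\gamma(q)$. The chain rule for the stopped histories gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\frac{q^2}{2x^2}\Big(q+\frac R{\gamma(q)}\Big)\le\frac{q^3}{x^2\gamma(q)}<\frac18 .$$
The middle inequality is trivial for $q=0$. For $q\ge1$ it uses $R<(q+1)/8\le q$ and $\gamma(q)\le1$. Pinsker's inequality now gives $\mathbb P'(E)\ge3/4-1/4=1/2$, a contradiction.

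Hence $q$ is feasible in (4), and $S(x)\le q+2q\le24R/c$. □

### A.4 Proof of Proposition 1

On cluster 1, let $\ell=1$ and $M(n)=\frac12[1-n/q]_+$. Send either the first $q$ or the first $8q$ requests to cluster 1, and the rest to cluster 2. The state $n^\circ$ after $q$ rounds has the same law in both cases.

In the short case, $V(n)=q/2-n^2/(2q)-cn$. The cluster is active with $N^\star=0$, and $n^\circ\ge q/2$ implies $V^\star-G\ge q/8$. Adaptivity gives $\mathbb P(n^\circ\ge q/2)\le8A/\sqrt q\le1/2$.

In the long case, $V$ decreases beyond $q$, and for $0\le d\le q$,
$$V(q)-V(q-d)=\tfrac52d+\tfrac{d^2}{2q}-cd\ge\tfrac32d .$$
So $N^\star=q$. Suppose that $n^\circ<q/2$. If $\bar n<3q/4$, then $V^\star-G\ge3q/8$. If $\bar n\ge3q/4$, then $g(\bar n)\ge7/8$, while more than $q/2$ serving rounds each saved at most $3/4$. Hence $G\le V(\bar n)-q/16$. In both subcases $V^\star-G\ge q/16$, so the regret is at least $q/32$. □

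## B ADDITIONAL ALGORITHM DETAILS AND PROOFS

Fix a cluster and count only its own rounds. Since $1\le h_0\le H$, epoch $H$ has at most $1+\log_2H\le\min\{H,2\sqrt H\}$ batches. Step 3 therefore plays $m$ at most $\min\{6H,\ 4s+4\sqrt H\}$ times. Its last batch has size less than $2H$, so it makes fewer than $4H$ updates. Thus the epoch lasts between $H$ and $13H$ rounds.

Only epochs with $H\le T$ meet the first $T$ rounds. We complete these epochs with virtual noiseless requests, which can only increase the nonnegative costs bounded below. The sum $\sum_H$ ranges over powers of two that are at most $T$. We write $n^{(H)}$ for the state at the start of epoch $H$.

The *excess* $e_t$ of a round with action $L$ or $m$ is its mean loss minus $\min\{\ell,M(n(t))\}$. For action $F$, set $e_t=0$. A serving round saves $[g(n(t))]_+-e_t$, and an update saves $-c\ge[g(n(t))]_+-2$. Since $V^\star\le T[g(N^\star)]_+$, every algorithm satisfies
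$$V^\star-G\le\sum_{t=1}^T[M(n(t))-M(N^\star)]_++2\bar n+\sum_{t=1}^Te_t. \tag{7}$$
Neither (7) nor Lemma 1 uses diminishing returns.

### B.1 Sequential Serving Analysis

We use the inequality of Dubins & Savage (1965). Let $W$ be a square-integrable martingale with $W_0=0$, and let $\langle W\rangle_j$ be the sum of the conditional variances of its first $j$ increments. For all $u,w>0$,
$$\mathbb P\big(\exists j:\ W_j\ge u+w\langle W\rangle_j\big)\le\frac1{1+uw}.$$

**Lemma 1 (Serving and evaluation).** *Run Steps 1 and 2 from state $n$ with any $x\in[0,H]$. Let $z=(\gamma(n)x^2)^{1/3}$. Conditionally on the preceding history:*

*(a) the expected total excess of the two steps is at most $12\sqrt H+2z$;*

*(b) $\mathbb E[\gamma(n)s]\le7\sqrt H+z$;*

*(c) $\mathbb E\lceil x/\sqrt s\rceil\le5\sqrt H+z$.*

*Proof.* Write $g=g(n)$, $\gamma=\gamma(n)$ and $D_j=-gj+W_j$. Then $W$, stopped at $J$, is a martingale with $\langle W\rangle_j\le2j$. Let $W^*=\max_{j\le J}|W_j|$. Doob's $L^2$ inequality gives $\mathbb EW^*\le\sqrt{8H}\le3\sqrt H$. Since $(\gamma j)^{1/3}(x/\sqrt j)^{2/3}=z$,
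$$\min\{\gamma j,\ x/\sqrt j\}\le z\qquad\text{for all }j\ge1. \tag{8}$$

**Duration.** Suppose that $j=J-1\ge1$. Neither boundary has been crossed at $j$. If $g\ge0$, this gives $gj\le\sqrt H+W^*$. If $g<0$, it gives $\gamma j\le\sqrt H+x/\sqrt j+W^*$, and then (8) yields $\gamma j\le\sqrt H+z+W^*$. In all cases, including $J=1$, we have $|g|J\le1+\sqrt H+z+W^*$. Hence
$$\mathbb E[|g|J]\le5\sqrt H+z .$$

**Errors.** Let $\mathcal B$ be the event that the test stops at the upper boundary while $g>0$, or at the lower boundary while $g<0$. On $\mathcal B$,
$$\operatorname{sign}(g)W_J\ge\sqrt H+|g|J\ge\sqrt H+\tfrac{|g|}2\langle W\rangle_J .$$
The Dubins–Savage inequality gives $|g|H\,\mathbb P(\mathcal B)\le2\sqrt H$.

Step 1 has excess $|g|J$. Outside $\mathcal B$, Step 2 has positive excess only if $J=H$. The total excess is thus at most $2|g|J+|g|H\mathbf 1_{\mathcal B}$, which proves (a).

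If $\gamma>0$, then $s=J$ outside $\mathcal B$. So $\gamma s\le|g|J+|g|H\mathbf 1_{\mathcal B}$, which proves (b).

**First batch.** If $a=m$, then $x/\sqrt s\le\sqrt H$. If $a=L$, then $x/\sqrt s\le D_J\le\gamma s+W^*$, so (8) gives $x/\sqrt s\le z+W^*$. Therefore $\lceil x/\sqrt s\rceil\le1+\sqrt H+z+W^*$, which proves (c). □

### B.2 Break-even Adaptation Analysis

Condition on the history at the start of batch $i$, and let $n$ be the current state. This history determines $h_i$ and $s_i$. The estimate $\widehat v_i$ uses only later observations, so
$$v(n+h_i)\le\mathbb E\widehat v_i=\frac{M(n)-M(n+h_i)}{h_i}\le v(n),\qquad \operatorname{Var}\widehat v_i\le\frac2{s_ih_i^2}\le\frac{2^{1-i}}{x^2}. \tag{9}$$

Define the lag behind state $N$ by
$$\Delta_H(N)=[M(n^{(H)})-M(N)]_+=\sum_{j<N}v(j)\,\mathbf 1\{n^{(H)}\le j\}.$$

**Lemma 2 (Delayed updates).** *For every integer $N\ge0$,*
$$\mathbb E\Delta_H(N)\le\frac{16\lambda N}H,\qquad \sum_HH\,\mathbb E\Delta_H(N)\le64\lambda N .$$

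*Proof.* Fix $j$ with $v(j)>0$, and let $u=16\lambda/v(j)$. We claim that
$$\mathbb P(n^{(H)}\le j)\le\min\{1,(u/H)^2\}. \tag{10}$$
It suffices to consider $H\ge u$. By (2), $H\ge16(j+1)$. So epoch $H/2$ exists, and its parameter is $x=H/(2\lambda)\ge8/v(j)$.

Suppose that $n^{(H)}\le j$. The last batch of epoch $H/2$ then has size at most $j<H/2$. It must have ended the epoch through the test $\widehat v_i\le4/x\le v(j)/2$.

Whether a batch ends in a state at most $j$ is determined when it starts. For any such batch, (9) gives $\mathbb E\widehat v_i\ge v(j)$. Applying Chebyshev's inequality conditionally and summing over batches,
$$\mathbb P(n^{(H)}\le j)\le\sum_{i\ge0}\frac{2^{1-i}}{x^2}\cdot\frac4{v(j)^2}=\frac{16}{x^2v(j)^2}\le\frac{u^2}{H^2}.$$
This proves (10).

Finally, $\min\{1,(u/H)^2\}\le u/H$ and $\sum_HH\min\{1,(u/H)^2\}\le4u$. Multiply each inequality by $v(j)$ and sum over $j<N$. □

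**Lemma 3 (Number of updates).** *Let $h_0^{(H)}$ be the first batch size in epoch $H$. If $v(N)\le\lambda/T$, then*
$$\mathbb E\bar n\le6N+5\sum_H\mathbb Eh_0^{(H)} .$$

*Proof.* Call a batch *early* if it starts in a state below $N$, and *late* otherwise. Let $Q_H$ be the number of updates in the early batches of epoch $H$, and let $Q=\sum_HQ_H$.

Within an epoch, $h_i=h_0+\sum_{r<i}h_r$. The last early batch, if there is one, starts below $N$. Its size is therefore at most $N$ plus the first batch size of its epoch. Hence
$$Q\le2N+\sum_Hh_0^{(H)} .$$

The first late batch of epoch $H$, if there is one, has size $h_0^{(H)}+Q_H$. Every late batch has $\mathbb E\widehat v_i\le v(N)\le\lambda/T\le1/x$. By (9) and Chebyshev's inequality, the epoch continues after such a batch with conditional probability at most $2/9$.

Batch sizes double, and $\sum_{r\ge0}(4/9)^r\le2$. Conditionally on the history at the first late batch, the expected number of late updates in the epoch is thus at most $2(h_0^{(H)}+Q_H)$. It follows that $\mathbb E\bar n\le3\mathbb EQ+2\sum_H\mathbb Eh_0^{(H)}$. Substituting the bound on $Q$ proves the lemma. □

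### B.3 Proof of Theorem 4

Fix $N$ with $v(N)\le\lambda/T$, and let $z_H=\big(\gamma(n^{(H)})(H/\lambda)^2\big)^{1/3}$.

**Serving and evaluation.** The deficit never increases, so each play of $m$ in Step 3 has excess at most $\gamma(n^{(H)})$. There are at most $4s+4\sqrt H$ such plays. By Lemma 1(a) and (b), the expected excess of the whole epoch is at most $44\sqrt H+6\,\mathbb Ez_H$.

**Delayed updates.** The first sum in (7) is at most $\sum_H13H\Delta_H(N^\star)$. By Lemma 2, its expectation is at most $832\lambda N^\star$.

**Extra updates.** Lemmas 3 and 1(c) give $2\,\mathbb E\bar n\le12N+\sum_H(50\sqrt H+10\,\mathbb Ez_H)$.

Substituting the three bounds into (7),
$$\mathrm{Reg}_k\le832\lambda N^\star+12N+\sum_H\big(94\sqrt H+16\,\mathbb Ez_H\big). \tag{11}$$
We have $\gamma(n^{(H)})\le\gamma(N)+\Delta_H(N)$. Subadditivity and concavity of the cube root, together with Lemma 2, give
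$$\mathbb Ez_H\le\big(\gamma(N)(H/\lambda)^2\big)^{1/3}+(16NH/\lambda)^{1/3}. \tag{12}$$
The sums over $H$ are now geometric, and $(NT)^{1/3}\le N+\sqrt T$. For a universal constant $C'$, we obtain
$$\mathrm{Reg}_k\le832\lambda N^\star+C'\Big(\sqrt T+N+\big(\gamma(N)(T/\lambda)^2\big)^{1/3}\Big). \tag{13}$$

**Idle clusters.** Here $N^\star=0$. Minimizing (13) over $N$ gives $C'(\sqrt T+S(T/\lambda))$.

**Active clusters.** Here $g(N^\star)>0$ and $N^\star<T$. Optimality gives
$$0\ge V(N^\star+1)-V(N^\star)=(T-N^\star-1)v(N^\star)-g(N^\star)-c .$$
If $N^\star+1\le T/2$, it follows that $v(N^\star)\le4/T$. Otherwise (2) gives $v(N^\star)\le2/T$. So we may take $N=N^\star$ in (13). Since $\gamma(N^\star)=0$, the claimed bound follows.

Summing over clusters and using $\sum_k\sqrt{T_k}\le\sqrt{KT}$ completes the proof. □

### B.4 Proof of Corollary 1

In this subsection $T$ is the global horizon. Take $\lambda=4$, and let $\bar H$ be the smallest power of two that is at least $32\omega^{3/2}$. Run Algorithm 1 through epoch $\bar H$. In later epochs, set $x=0$ and omit Step 3.

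Fix $j$ with $v(j)>0$. By (2) and (3), $j<\bar H$, and in epoch $\bar H$ we have $xv(j)\ge8\sqrt{\log T}\ge8$. The error of $\widehat v_i$ is now sub-Gaussian with variance proxy $2^{1-i}/x^2$. The argument of Lemma 2 gives
$$\mathbb P(n^{(2\bar H)}\le j)\le\sum_{i\ge0}\exp\big(-2^ix^2v(j)^2/16\big)\le\sum_{i\ge0}T^{-4\cdot2^i}\le1/T .$$
Since $\sum_jv(j)\le1$, we have $\mathbb E\Delta_H(N^\star)\le1/T$ for every $H>\bar H$. The later epochs therefore add $O(1)$ to the first sum in (7). They make no updates, and by Lemma 1(a) their total expected excess is $O(\sqrt{T_k})$.

Thus (11) holds with an additional $O(\sqrt{T_k})$ and with the sum restricted to $H\le\min\{T_k,\bar H\}$. Inequality (12) is unchanged for these epochs.

On an active cluster, take $N=N_k^\star$ as before. On an idle cluster, take $N=\tau_k$. Because $\bar H/\lambda<16\omega^{3/2}$, the first terms of (12) sum to $O(\omega)$. The second terms sum to $O(\tau_k+\sqrt{T_k})$. Summing over clusters proves the corollary. □

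### B.5 Proof of the Upper Bound in Theorem 2

Fix $\rho\in(0,1]$. In epoch $H$, each cluster first trains until its state is $\min\{B,\lfloor\rho H\rfloor\}$. It then runs Steps 1 and 2 with $x=0$. The epoch lasts between $H$ and $4H$ rounds.

Cluster $k$ makes at most $\min\{B,\rho T_k\}$ updates. Its expected excess is $O(\sqrt{T_k})$ by Lemma 1(a).

Suppose that $N_k^\star\ge1$. Since $N_k^\star\le B$, the state reaches $N_k^\star$ in the first epoch with $\rho H\ge N_k^\star$. This epoch has $H<2N_k^\star/\rho$ and ends by round $8H$. So the first sum in (7) is at most $16N_k^\star/\rho$. This also holds when $N_k^\star=0$. Therefore
$$\mathrm{Reg}(T)\le16B/\rho+2\min\{KB,\rho T\}+O(\sqrt{KT}).$$
With $\rho=1$, the first two terms total at most $18KB$. For $B\ge1$, the choice $\rho=\sqrt{B/T}$ makes them at most $18\sqrt{BT}$. Use the better choice. □

### B.6 Proof of Theorem 5

Fix a cluster and again write $T$ for $T_k$. Define $U(n)=(T-n)g(n)-cn$, so that $V(n)=\max\{U(n),-cn\}$. For $0\le n<T$, the increments
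$$U(n+1)-U(n)=(T-n)v(n)-g(n+1)-c \tag{14}$$
are non-increasing and at least $-2$. Set
$$h=\big\lceil9(T/c)^{2/3}\log^{1/3}(2T)\big\rceil,\qquad \eta=3\sqrt{\log(2T)/h}\le\frac{ch}{9T}.$$

**The procedure.** Play $F$ in blocks of $h$ rounds, starting from the first request. At update $n$, subtract $c$ and the validation value from the observed loss. This gives an unbiased estimate of $g(n)$, and hence one of $U(n)$. Let $\widehat g_b$ and $\widehat U_b$ be the averages of these estimates over block $b$, with means $\bar g_b$ and $\bar U_b$.

Stop training if fewer than $h$ requests remain when a block would begin. Also stop after a block $b\ge2$ for which
$$\text{(i)}\ \ \widehat U_b<\max_{b'<b}\widehat U_{b'}-2T\eta\qquad\text{or}\qquad\text{(ii)}\ \ \widehat g_b-\widehat g_{b-1}<\frac{3ch}{4T}.$$
Afterwards, run Steps 1 and 2 with $x=0$ for $H=1,2,4,\dots$. By Lemma 1(a), the regret is at most $\mathbb E[V^\star-V(\bar n)]+O(\sqrt T)$.

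**Confidence event.** The errors $\widehat g_b-\bar g_b$ and $(\widehat U_b-\bar U_b)/T$ are sub-Gaussian with variance proxy $2/h$. By a union bound, all of them are at most $\eta$ in absolute value with probability at least $1-1/T$. The complementary event contributes $O(1)$ regret, so assume these bounds hold. Note that $2\eta<ch/(4T)$ and
$$h\,v(bh)\le\bar g_b-\bar g_{b-1}\le h\,v((b-2)h). \tag{15}$$

**Idle clusters.** Let $N$ be the first state with $v(N)\le c/(2T)$, so that $N\le S(2T/c)$. By (15), rule (ii) applies once $(b-2)h\ge N$. Hence $\bar n\le N+3h$, and
$$V^\star-V(\bar n)\le c\bar n\le cS(2T/c)+3h .$$

**Active clusters.** Here $N^\star$ is the smallest maximizer of the concave sequence $U$, and $U(N^\star)=V^\star$. There are three cases.

1. Suppose that $\bar n<N^\star$. Rule (i) cannot have applied, because $U$ increases up to $N^\star$. By (14) and $g(N^\star)>0$, we have $v(N^\star-1)>c/T$. So (15) excludes rule (ii). Training therefore stopped because $T-\bar n<h$. This gives $V^\star\le h-c\bar n\le h+V(\bar n)$.

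2. Suppose that $N^\star\le\bar n\le N^\star+3h$. The increments of $U$ are at least $-2$, so $V(\bar n)\ge U(\bar n)\ge V^\star-6h$.

3. Suppose that $\bar n=bh>N^\star+3h$. Let $b'$ be the first block whose states are all at least $N^\star$. It ends by state $N^\star+2h$, so $b'<b-1$ and $\bar U_{b'}\ge V^\star-4h$. Rule (i) did not apply after block $b-1$, so $\bar U_{b-1}\ge\bar U_{b'}-4T\eta\ge V^\star-5h$. Finally, $V(\bar n)\ge U(\bar n)\ge\bar U_{b-1}-4h\ge V^\star-9h$.

Each cluster thus has regret $O(h)$, plus $cS_k(2T_k/c)$ if it is idle. Summing over clusters with $\sum_kT_k^{2/3}\le K^{1/3}T^{2/3}$, where $T$ is again the global horizon, proves the theorem. □
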